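# Sharp Control Times for the Wave Equation with Time-Dependent Potentials on Graphs with Delta-Prime Vertex Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any finite metric graph with delta-prime conditions, controlled through sums of values and jumps of derivatives at the vertices, we find the infimum of the times in which the wave equation is exactly controllable for every bounded potential $q(x,t)$. In any shorter time, some smooth potential destroys even approximate controllability. For the ring and the tripod of Avdonin, Edward and Leugering, this infimum equals their time $2T_*$ for all the edge lengths they consider. For time-independent potentials on their ring, we determine the lengths for which $2T_*$ is optimal. We also show that it can be reduced by a factor that approaches two but never reaches it.

## 1 Introduction

Boundary control of waves on trees is well understood, see [7], [10], [11]. Graphs with cycles need interior controls as well. Constructions for general graphs with Kirchhoff–Neumann conditions were given by Avdonin and Zhao [6] and by Avdonin and Edward [3]. Their control times depend on a choice of paths covering the graph. Ammari, Duca, Joly and Le Balc'h [2] gave a geometric criterion for distributed controls, and noted that the optimal time on a general graph was unknown.

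For delta-prime conditions, Avdonin, Edward and Leugering [4] studied a ring with two attached edges and a tripod, each with one boundary and one internal control. They obtained exact controllability for potentials $q(x)$, with an explicit time $2T_*$. They gave no lower bound and left general graphs open.

We ask how far the time $2T_*$ can be lowered. If the potential may depend on time, as it does when a semilinear equation is linearized, then the positive result of [4] persists above $2T_*$, and this threshold cannot be lowered for any choice of lengths. We deduce this from a theorem that gives the threshold on every finite graph in terms of finitely many linear equations and inequalities. If the potential is independent of time, the answer on the ring is different: optimality of $2T_*$ is an arithmetic condition on the lengths, and almost half of the time can be superfluous. Our general theorem concerns the worst potential, so it does not settle the question in [2] about a fixed equation.

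The closest precedent we know for this difference is due to Coron and Nguyen [9]. They showed that time-dependent lower order terms can increase the optimal control time of first order hyperbolic systems on an interval. For a single string, bounded potentials $q(x,t)$ are handled by sidewise energy estimates [14]. In higher dimensions they can destroy observability under the geometric control condition [13].

Three of our tools are classical. These are the definition of a potential from a prescribed solution (see e.g. [1]), the compactness–uniqueness argument [8], and a dimension count of Landau's type [12], [5].

## 2 Problem statement

Let $\Omega=\{V,E\}$ be a finite metric graph without isolated vertices. Loops and multiple edges are allowed. Each edge has two *ends*. For an end $\varepsilon$, we denote by $v(\varepsilon)$ its vertex, by $\bar\varepsilon$ the opposite end, and by $l_\varepsilon$ the length of the edge. We write $u_\varepsilon(x)$ for the restriction of $u$ to the edge, with $x$ measured from $\varepsilon$. The set of ends at $v$ is $E(v)$. All functions are real.

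Fix a set $V_c$ of vertices and a set $J$ of ends. We consider the system
$$u_{tt}-u_{xx}+q(x,t)u=0,\qquad 0<t<T, \tag{2.1}$$
$$\sum_{\varepsilon\in E(v)}u_\varepsilon(0,t)=f_v(t),\qquad \partial_xu_\varepsilon(0,t)-f_\varepsilon(t)\ \text{ is the same for all }\varepsilon\in E(v), \tag{2.2}$$
with zero initial data. The controls are $f_v\in H^1_0(0,T)$ for $v\in V_c$ and $f_\varepsilon\in L^2(0,T)$ for $\varepsilon\in J$. All other $f_v,f_\varepsilon$ vanish. At a vertex of degree one, (2.2) is a Dirichlet condition.

Let $\mathcal H=L^2(\Omega)$. Let $\mathcal H^1_0$ consist of the edgewise $H^1$ functions whose values sum to zero at each vertex, and put $\mathcal E=\mathcal H^1_0\times\mathcal H$. The system is *exactly controllable* in time $T$ if the states $(u,u_t)(\cdot,T)$ fill $\mathcal E$. It is *approximately controllable* if they are dense in $\mathcal E$.

The two systems of [4] are the following. In both, $e_j$ has length $l_j$, $V_c=\{v_1\}$, and we assume as in [4] that $l_2\ge l_3$.

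* **The ring.** The edges are $e_1(v_1,v_2)$, $e_2(v_2,v_3)$, $e_3(v_2,v_3)$, $e_4(v_3,v_4)$. The set $J$ consists of the end of $e_2$ at $v_2$, and $T_*=\max\{l_1+l_2,\ l_3+l_4\}$.
* **The tripod.** The edges are $e_j(v_0,v_j)$, $j=1,2,3$. The set $J$ consists of the end of $e_2$ at $v_0$, and $T_*=\max\{l_2,\ l_1+l_3\}$.

**Theorem 1.** *Consider the ring or the tripod.*

*a) If $T>2T_*$, the system is exactly controllable in time $T$ for every $q\in L^\infty(\Omega\times(0,T))$.*

*b) If $T<2T_*$, there is a potential $q(x,t)$, of class $C^\infty$ on each closed edge times $[0,T]$, for which the system is not approximately controllable in time $T$.*

*For $l_2<l_3$ the same holds with $l_2$ and $l_3$ interchanged in $T_*$.*

The inequality in a) must in general be strict; see Remark 2 in Section 3.5.

Theorem 1 comes from a result for arbitrary graphs. We split each $E(v)$ into *blocks*. Every end in $J$ is a block by itself, and the remaining ends at $v$, if there are any, form one block.

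**Definition.** Let $F$ be a nonempty set of edges. Call *sources* all the vertices of $\Omega$ and all the ends of edges in $F$. Assign to each source $n$ a time $h_n\ge0$ and an amplitude $c_n\neq0$. For an end $\varepsilon$ of an edge outside $F$, put
$$h_\varepsilon=h_{v(\bar\varepsilon)}+l_\varepsilon,\qquad c_\varepsilon=-c_{v(\bar\varepsilon)}. \tag{2.3}$$
For a block $B$ at $v$, let $m_B=\min\{h_v,\ \min_{\varepsilon\in B}h_\varepsilon\}$. Call $B$ *active* if $m_B<\tau$. These data form a *hidden front of duration $\tau$* if:

(F1) $h_\varepsilon+h_{\bar\varepsilon}<l_\varepsilon$ on every edge in $F$;

(F2) $h_v\ge\tau$ for every $v\in V_c$;

(F3) for every active block $B$, the coefficient of $z^{m_B}$ vanishes in
$$\tfrac12|B|\,c_vz^{h_v}-\sum_{\varepsilon\in B}c_\varepsilon z^{h_\varepsilon}.$$

Let $\tau_*\in(0,\infty]$ be the supremum of the durations of hidden fronts. A hidden front of duration $\tau$ is also one of any shorter duration.

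One should think of $F$ as the set of edges carrying a nonzero state at time zero. A disturbance first arrives through $\varepsilon$ at time $h_\varepsilon$, and the common derivative at $v$ starts to move at time $h_v$. Once $F$, the active blocks and the terms attaining their minima are chosen, the times and the amplitudes are subject to separate linear conditions. Thus $\tau_*$ is computed by finitely many linear programs.

**Theorem 2.** *Let $\Omega$, $V_c$, $J$ and the edge lengths be arbitrary.*

*a) If $T>2\tau_*$, the system (2.1), (2.2) is exactly controllable in time $T$ for every $q\in L^\infty(\Omega\times(0,T))$.*

*b) If $T<2\tau_*$, there is a potential, smooth as in Theorem 1, for which it is not approximately controllable in time $T$.*

We now return to the ring with $q=q(x)$. Put
$$L=l_1+l_2+l_3+l_4,\qquad \lambda=(l_1+l_2)-(l_3+l_4).$$
For large $s$, the geometric series gives an expansion over a locally finite set of exponents,
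$$k(s):=\frac{e^{s(l_3+l_4)}+\sinh sl_2\,\cosh sl_4}{\cosh sl_2-e^{sl_3}}=\sum_tk_te^{-st}.$$
Set $d=\inf\{|t|:\ k_t+k_{-t}\ne0\}$.

**Theorem 3.** *Consider the ring with $l_2\ge l_3$ and a time-independent $q\in L^\infty(\Omega)$. The infimum $T_{\min}$ of the times of exact controllability does not depend on $q$, and it has the following properties.*

*a) $L\le T_{\min}\le\min\{2T_*,\ 2L-l_1\}$. In particular $T_{\min}>T_*$, and $T_{\min}/T_*\to1$ as $l_1\to\infty$ with the other lengths fixed.*

*b) $T_{\min}=2T_*$ if and only if $\lambda\le d$. If $d<\lambda\le2d$, then $T_{\min}=2(l_3+l_4+d)$.*

*c) If $l_2,l_3,l_4$ are linearly independent over $\mathbb Q$, then*
$$d=\min\{\,|l_4-m(l_2-l_3)-2nl_2|:\ m,n=0,1,2,\dots\}.$$

For example, the lengths $(3,1,1,1)$ give $d=1$ and $\lambda=2$. The threshold is then $6$ for every bounded $q(x)$, while it is $8$ for the class of bounded $q(x,t)$. We give no formula for $T_{\min}$ when $\lambda>2d$.

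Sections 3.1 and 3.2 contain an estimate on one edge and the duality argument. Theorem 2 is proved in Sections 3.3 and 3.4, Theorem 1 in Section 3.5, and Theorem 3 in Section 3.6.

## 3 Proofs

We shift time so that the control interval is $I=(-\tau,\tau)$, where $\tau=T/2$.

### 3.1 Forward problem for the interval

Let $\phi$ be a finite energy solution of (2.1) on $(0,l)\times(0,\tau)$. Put $g(t)=\phi_x(0,t)$ and $\bar g(t)=-\phi_x(l,t)$ for $t>0$, and $\bar g(t)=0$ for $t<0$. Define
$$\nu(s)=|\phi(0,0)|+\|\phi_x(\cdot,0)\|_{L^2(0,s)}+\|\phi_t(\cdot,0)\|_{L^2(0,s)},$$
$$\mu(s)=\nu(\min\{s,l\})+\|g\|_{L^2(0,s)}+\|\bar g(\cdot-l)\|_{L^2(0,s)}.$$

**Lemma 1.** *Let $0\le m<m+\eta\le\tau$ and $\eta\le l$. With norms taken in $L^2(m,m+\eta)$,*
$$\|\phi_t(0,t)+g(t)+2\bar g(t-l)\|\le C_0\big(\nu(l)+\mu(m)+\eta\,\mu(m+\eta)\big). \tag{3.1}$$
*If $m+\eta\le l$, then also*
$$\|\phi_t(0,t)+g(t)-(\phi_t+\phi_x)(t,0)\|\le C_0\big(\mu(m)+\eta\,\mu(m+\eta)\big). \tag{3.2}$$
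*The constant $C_0$ depends only on $l$, $\tau$ and $\|q\|_\infty$.*

*Proof.* The functions $w^\pm=\phi_t\pm\phi_x$ satisfy
$$(\partial_t\mp\partial_x)w^\pm=-q\phi,\qquad w^-=w^+-2g\ \text{ at }x=0,\qquad w^+=w^--2\bar g\ \text{ at }x=l.$$
The region $\Delta_s=\{0\le x\le l,\ t\ge0,\ x+t\le s\}$ contains the backward reflected characteristics of its points. Integrate along them and apply Gronwall's lemma. This bounds $\sup_{\Delta_s}|\phi|$ by $C_0\mu(s)$, and gives the same bound for the $L^2$ norms of $w^\pm$ on all horizontal and vertical segments in $\Delta_s$.

From any point of $\Delta_{m+\eta}$ one reaches $\Delta_m$ by moving down and then left, through a total distance at most $\eta$. Therefore
$$\sup_{\Delta_{m+\eta}}|\phi|\le C_0\big(\mu(m)+\sqrt\eta\,\mu(m+\eta)\big).$$
So the integrals of $q\phi$ along the backward characteristic from $(0,t)$ are bounded in $L^2(m,m+\eta)$ by the right side of (3.2).

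Now $\phi_t(0,t)+g(t)=w^+(0,t)$. For $t<l$, follow the characteristic to $(t,0)$. This gives (3.2), and also (3.1) on that range of $t$.

For $t>l$, the reflection at $(l,t-l)$ contributes $-2\bar g(t-l)$. The characteristic then reaches $(2l-t,0)$ or $(0,t-2l)\in\Delta_m$. The values of $w^-$ there are bounded in $L^2$ by $\nu(l)$ or $C_0\mu(m)$, respectively. $\Box$

### 3.2 Observation and control

Conditions (2.2) express the outgoing characteristic variables through the incoming ones and $f_v',f_\varepsilon$. As usual, the problem is therefore well posed in the energy norm, also with an $L^2$ right side, and $u_t,u_x$ have $L^2$ traces at the ends. Let $W_q$ map the controls to the final state in $\mathcal E$.

A *wave* is a solution $\phi$ of (2.1), (2.2) with zero controls and arbitrary initial data. We write $g_v(t)$ for its common derivative at $v$. For the finite energy wave with data $\xi\in\mathcal E$ at $t=0$, put
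$$O^\tau_q\xi=\big((g_v)_{v\in V_c},\ (\phi_\varepsilon(0,\cdot))_{\varepsilon\in J}\big)\in L^2(I)^{V_c}\times H^1(I)^J.$$
By Duhamel's formula and Rellich's theorem, changing $q$ changes $W_q$ and $O_q^\tau$ by compact operators.

We call $\tau$ *admissible* if $O^\tau_q$ has closed range and finite-dimensional kernel. This property does not depend on $q$, and it passes to larger $\tau$.

**Lemma 2.** *a) If $W_q$ is onto for some $q$, then $\tau$ is admissible.*

*b) If some $\tau_0<\tau$ is admissible and $O^\tau_q$ is injective, then $W_q$ is onto.*

*Proof.* Call a wave *weak* if its data lie in $\mathcal E'=\mathcal H\times(\mathcal H^1_0)'$. For the potential $1$, the map $\psi\mapsto\psi_t$ is an isomorphism from finite energy waves to weak waves. Any weak wave for $q$ can therefore be written as
$$\phi=\psi_t+\varphi.$$
Here $\psi$ is a finite energy wave for the potential $1$, and $\varphi$ is the finite energy solution of $\varphi_{tt}-\varphi_{xx}+\varphi=(1-q)\phi$ with zero data and controls. Thus $\phi$ has traces $g_v\in H^{-1}(I)$ and $\phi_\varepsilon(0,\cdot)\in L^2(I)$. Green's formula and density give
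$$\big[\langle u_t,\phi\rangle-\langle u,\phi_t\rangle\big]_{t=\tau}=\sum_{v\in V_c}\langle f_v,g_v\rangle-\sum_{\varepsilon\in J}\langle f_\varepsilon,\phi_\varepsilon(0,\cdot)\rangle. \tag{3.3}$$

a) If $W_q$ is onto, then $W_1^*$ has closed range and finite-dimensional kernel. By (3.3), $W_1^*$ equals $\frac d{dt}O^\tau_1$ up to isomorphisms. Hence $O^\tau_1$ has the same two properties.

b) The same identification shows that $W_1$, and hence $W_q$, has closed range. By (3.3), a functional annihilating the range of $W_q$ is given by a weak wave $\phi$ with zero observation on $I$. The observation of $\psi_t=\phi-\varphi$ then lies in $L^2(I)^{V_c}\times H^1(I)^J$.

Admissibility of $\tau_0$ gives
$$\|\xi\|_{\mathcal E}\le C\big(\|O^{\tau_0}_1\xi\|+\|\xi\|_{\mathcal E'}\big).$$
Applying this to mollifications of $\psi_t$ in time, we find that $\psi_t$ has finite energy. Then so does $\phi$, and $\phi=0$ by injectivity. $\Box$

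### 3.3 Controllability in the absence of hidden fronts

**Proposition 1.** *If there is no hidden front of duration $\tau$, then $O^\tau_q$ is bounded below for every $q\in L^\infty$.*

Theorem 2 a) follows from this and Lemma 2 b), with $\tau_*<\tau_0<\tau$.

*Proof.* Write $O=O_q^\tau$. Call a seminorm on finite energy waves *observed* if it is bounded by $C\|O\xi\|$ for some $C$. For each block $B$, the $H^1(I)$ norm of $\sum_{\varepsilon\in B}\phi_\varepsilon(0,\cdot)$ is observed, by (2.2).

Let $\nu_\varepsilon,\mu_\varepsilon$ be the quantities of Section 3.1 for $\phi_\varepsilon$. Let $F$ be the set of edges on which $\nu_\varepsilon(l_\varepsilon)$ is not observed. We assume $F\ne\emptyset$ and construct a hidden front.

**Step 1. The times.** For the sources determined by $F$, define
$$\rho_v(s)=\|g_v\|_{L^2(-s,s)}\quad(0\le s\le\tau),\qquad \rho_\varepsilon(s)=\nu_\varepsilon(s)\quad(0<s\le l_\varepsilon),\qquad\rho_\varepsilon(0)=0.$$
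Let $s_n$ be the supremum of those $s$ for which $\rho_n(s)$ is observed. Put $h_n=s_n$ if $\rho_n(s_n)$ is observed, and $h_n=s_n-\eta$ otherwise. Define the remaining times by (2.3). For all small $\eta>0$ we have:

1. $h_n\ge0$, and $\rho_n(h_n)$ is observed.
2. Unless $n$ is a vertex with $h_n=\tau$, the seminorm $\rho_n(h_n+\eta)$ is defined and is not observed.
3. Distinct numbers among $\tau$ and all the $h_v,h_\varepsilon$ differ by at least $\eta$.

Condition (F2) is clear. Condition (F1) holds because otherwise $\rho_\varepsilon(h_\varepsilon)+\rho_{\bar\varepsilon}(h_{\bar\varepsilon})$ would bound $\nu_\varepsilon(l_\varepsilon)$.

For an active block $B$, the coefficient in (F3) is a linear form $\ell_B(c)$ in the amplitudes of the sources. We call the sources occurring in it the *leading sources* of $B$. They are:

* the vertex $v$ of $B$, if $h_v=m_B$;
* each $\varepsilon\in B$ with $h_\varepsilon=m_B$ whose edge is in $F$;
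* the vertex $v(\bar\varepsilon)$, for each $\varepsilon\in B$ with $h_\varepsilon=m_B$ whose edge is not in $F$.

**Step 2. The linear forms.** For a nonempty set $S$ of sources, let $\mathcal B(S)$ consist of the active blocks whose leading sources all lie in $S$. We claim that, for small $\eta$, the forms $\ell_B$, $B\in\mathcal B(S)$, have a nonzero common zero in $\mathbb R^S$.

Suppose not. Then every $n\in S$ is a leading source of some $B\in\mathcal B(S)$. In particular, no vertex in $S$ has $h_v=\tau$. Also, no $B\in\mathcal B(S)$ has two ends among its leading sources. Indeed, an end occurs only in the form of its own block, so opposite amplitudes on two such ends would give a common zero.

Fix $B\in\mathcal B(S)$. By property 1, $\mu_\varepsilon(m_B)$ is observed for each $\varepsilon\in B$ with $h_\varepsilon>0$. At most one $\varepsilon\in B$ has $h_\varepsilon=0$, and for it $\mu_\varepsilon(m_B)=|\phi_\varepsilon(0,0)|$. This too is observed, since the sum of the values over $B$ and all the other values are observed.

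For $n\in S$ and $0<s<\eta$, define
$$y^\pm_v(s)=g_v(\pm(h_v+s)),\qquad y^\pm_\varepsilon(s)=\tfrac12(\partial_x\phi_\varepsilon\pm\partial_t\phi_\varepsilon)(h_\varepsilon+s,0).$$
Let $Y$ be the sum of the $L^2(0,\eta)$ norms of these functions. Below, $C$ may depend on $\eta$, but $C_0$ does not.

By properties 1 and 3, the terms whose times exceed $m_B$ remain observed up to $m_B+\eta$. Hence
$$\mu_\varepsilon(m_B+\eta)\le C\|O\xi\|+C_0Y,\qquad\varepsilon\in B.$$
Take $m=m_B$ in Lemma 1. Use (3.2) for the ends in $B$ whose edges are in $F$, use (3.1) for the others, and add. The sum of the traces $\partial_t\phi_\varepsilon(0,\cdot)$ is observed, and so are the terms with times greater than $m_B$. The remaining terms add up to $2\ell_B(y^+)$. The same argument applies to $\phi(x,-t)$. Thus
$$\|\ell_B(y^\pm)\|_{L^2(0,\eta)}\le C\|O\xi\|+C_0\eta Y,\qquad B\in\mathcal B(S).$$

These forms have trivial common kernel, and only finitely many systems of forms can occur on a given graph. Hence $Y\le C\|O\xi\|+C_0\eta Y$, with $C_0$ still independent of $\eta$. If $C_0\eta<1$, then $Y$ is observed. So $\rho_n(h_n+\eta)$ is observed for each $n\in S$. This contradicts property 2 and proves the claim.

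**Step 3. The amplitudes.** Apply the claim to the set of all sources. We obtain a vector $c^{(1)}$ with nonempty support $S_1$. Apply it to the remaining sources to obtain $c^{(2)}$ with support $S_2$, and continue until the sources are exhausted.

Give $n\in S_i$ the amplitude $c^{(i)}_n$ and the new time $h_n+i\theta$, where $\theta>0$ is small. Conditions (F1) and (F2) persist, and the active blocks do not change.

For an active block $B$, let $i$ be the least index such that $S_i$ contains an old leading source of $B$. Then $B\in\mathcal B(S_i\cup S_{i+1}\cup\cdots)$, so $\ell_B(c^{(i)})=0$. The new leading sources of $B$ are exactly the old ones that lie in $S_i$. This is (F3), so we have a hidden front of duration $\tau$. $\Box$

### 3.4 Construction of a potential from a hidden front

We prove Theorem 2 b). Take a hidden front of duration $\tau$. We shall construct a smooth $\phi\not\equiv0$ with these properties:

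* for $|t|\le\tau$, it satisfies the homogeneous vertex conditions and has zero observation;
* it solves $\phi_{tt}=\phi_{xx}$ in a neighborhood of each of its zeros.

Put $q=(\phi_{xx}-\phi_{tt})/\phi$ where $\phi\ne0$, and $q=0$ elsewhere. Then $q$ is smooth and $\phi$ is a wave for $q$. By (3.3), a nonzero functional annihilates all reachable states, as required.

**Step 1. Near the vertices.** Let $p(s)=e^{\kappa s-1/s}$ for $s>0$ and $p(s)=0$ for $s\le0$. Then
$$p(s-a)\le e^{-\kappa a}p(s),\qquad a\ge0. \tag{3.4}$$
On each edge in $F$, use (F1) to fix an interval $[x_1,x_2]\subset(h_\varepsilon,\ l_\varepsilon-h_{\bar\varepsilon})$ of positive length.

Choose $\delta>0$ so that all edges are longer than $4\delta$, these intervals are farther than $2\delta$ from the vertices, and distinct times $h_v,h_\varepsilon$ differ by at least $5\delta$. Let $\chi$ be smooth, equal to $1$ near $[0,\delta]$ and to $0$ near $[2\delta,\infty)$. The parameter $\kappa$ is chosen last and is large.

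For a block $B$ at $v$, put
$$r_B(t)=\tfrac12|B|\,c_v\,p(t-h_v)-\sum_{\varepsilon\in B}c_\varepsilon\, p(t-h_\varepsilon).$$
If $B$ is not active, $r_B$ vanishes for $t\le\tau$. If $B$ is active, then by (F3) $r_B$ contains only translates $p(t-h)$ with $h\ge m_B+5\delta$.

In each active block, select one end with $\min\{h_v,h_\varepsilon\}=m_B$ and put $r_\varepsilon=r_B$. For all other ends put $r_\varepsilon=0$. With $v=v(\varepsilon)$, define
$$\Psi_\varepsilon=c_\varepsilon\, p(t+x-h_\varepsilon)-c_v\,p(t-x-h_v),$$
$$\Phi_\varepsilon=\Psi_\varepsilon+\chi(x)\big[c_\varepsilon\, p(t-x-h_\varepsilon)+r_\varepsilon(t+x)+r_\varepsilon(t-x)\big],$$
$$\widehat\Phi_\varepsilon(x,t)=\Phi_\varepsilon(x,t)+\Phi_\varepsilon(x,-t).$$
For $t\le\tau$ we have
$$\partial_x\Phi_\varepsilon(0,t)=c_v\,p'(t-h_v),\qquad\sum_{\varepsilon\in B}\Phi_\varepsilon(0,t)=0.$$
Together with (F2), this shows that the functions $\widehat\Phi_\varepsilon$ satisfy the vertex conditions and have zero observation for $|t|\le\tau$.

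**Step 2. The cutoff strips.** The function $\Phi_\varepsilon$ solves the free wave equation except within the strip $\delta<x<2\delta$. There it is a sum of terms $\gamma(x)p(t-\vartheta(x))$, with coefficients independent of $\kappa$.

We single out one term of $\Psi_\varepsilon$. If $h_\varepsilon\le h_v$, take the first, with delay $\vartheta_0=h_\varepsilon-x$. Otherwise take the second, with delay $\vartheta_0=h_v+x$. By the choice of $\delta$ and of the selected ends, every other term of $\Phi_\varepsilon$ has $\vartheta\ge\vartheta_0+\delta$ throughout the strip.

By (3.4), for large $\kappa$ the function $\Phi_\varepsilon$ has a fixed strict sign where $t>\vartheta_0$, and it vanishes elsewhere in the strip. So $\widehat\Phi_\varepsilon$ vanishes only where $|t|\le\vartheta_0$. On the larger set $|t|<\vartheta_0+\delta$, only the distinguished term and its reflection are present. Both solve the free equation.

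**Step 3. Inside the edges.** On an edge outside $F$, (2.3) gives $\Psi_\varepsilon(x,t)=\Psi_{\bar\varepsilon}(l_\varepsilon-x,t)$. So $\widehat\Phi_\varepsilon$ and $\widehat\Phi_{\bar\varepsilon}$ agree on the middle of the edge. Using each on its own half defines $\phi$ there.

On an edge in $F$, let $x\in[x_1,x_2]$. Then $|t|+x-h_\varepsilon>0$, and the delays of the two terms of $\Psi_\varepsilon$ differ by $2x+h_v-h_\varepsilon\ge x_1>0$. So for large $\kappa$, $\widehat\Phi_\varepsilon$ has the sign of $c_\varepsilon$ on this interval for all $t$. Likewise $\widehat\Phi_{\bar\varepsilon}$ has the sign of $c_{\bar\varepsilon}$ there.

Choose an affine function of $x$ that has the sign of $c_\varepsilon$ on the first closed third of $[x_1,x_2]$ and the sign of $c_{\bar\varepsilon}$ on the last. On the first third, pass from $\widehat\Phi_\varepsilon$ to this function by a smooth convex combination. On the last third, pass in the same way from it to $\widehat\Phi_{\bar\varepsilon}$.

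The resulting $\phi$ has no zeros on the outer thirds and solves the free equation on the middle third. It is nonzero because $F\neq\emptyset$. This completes the proof of Theorem 2. $\Box$

**Remark 1.** Condition (F3) implies that *the minimum $m_B$ of each active block is attained at least twice*. If $\Omega$ is a tree, or its lengths are rationally independent, this property suffices, and amplitudes can be dropped from the definition of $\tau_*$.

To see this, link each active block to the source of each of its minimal terms. An edge of $\Omega$ gives at most one link through (2.3). A cycle of links would therefore give a closed trail in $\Omega$ with $\sum\pm l_e=0$. So the links form a forest in which every block has degree at least two. Nonzero amplitudes can then be chosen successively, starting from one source in each component.

### 3.5 The tripod and the graph with cycle: proof of Theorem 1

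By Theorem 2, it suffices to prove $\tau_*=T_*$. We write $h^i,c^i$ for the data of $v_i$, and $h^i_j,c^i_j$ for those of the end of $e_j$ at $v_i$. We use repeatedly that active minima are attained twice, and that $h^i_j\ge l_j$ implies $e_j\notin F$. Below, $\theta>0$ is small, and in each example the vertex times not listed equal $\tau$.

**The tripod.** Suppose a hidden front has duration $\tau=T_*$. Since $h^1\ge\tau$, the block at $v_1$ gives $h^1_1\ge\tau$. Thus $e_1\notin F$, $h^0\ge\tau-l_1\ge l_3$, and $h^0_1>\tau$. The two blocks at $v_0$ now give
$$\min\{h^0_j,\tau\}=\min\{h^0,\tau\},\qquad j=2,3. \tag{3.5}$$
Hence $e_3\notin F$. The block at $v_3$ gives $h^3\ge\min\{\tau,h^0+l_3\}$. If $h^0<\tau$, then $h^0_3=h^3+l_3>h^0$, contrary to (3.5). So $h^0\ge\tau$, and $h_2^0\ge\tau\ge l_2$. Then $F$ is empty, a contradiction.

Conversely, the following are hidden fronts.

* Duration $\tau=l_2-\theta$. Take $F=\{e_2\}$, $h^2=h^2_2=0$ and $h^0_2=\tau$. Condition (F3) reads $c^2=2c^2_2$.
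* Duration $\tau=l_1+l_3-\theta$. Take $F=\{e_2,e_3\}$, with $h^j=h^j_j=0$ and $h^0=h^0_j=l_3-\theta$ for $j=2,3$. Condition (F3) reads $c^j=2c^j_j$ and $c^0=2c^0_2=c^0_3$.

**The ring.** Suppose a hidden front has duration $\tau=T_*$. As before, $e_1\notin F$, $h^2\ge\tau-l_1\ge l_2$, and
$$\min\{h^2_j,\tau\}=\min\{h^2,\tau\},\qquad j=2,3.$$
Hence $e_2,e_3\notin F$. If $h^2<\tau$, the two blocks at $v_2$ require $c^2/2=-c^3$ and $c^2=-c^3$, which is impossible.

So $h^2\ge\tau$. It follows that $h^3\ge\tau-l_3\ge l_4$ and $h^3_2,h^3_3>\tau$. If $e_4\in F$, then $h^3_4<l_4$ is the unique minimum in an active block. Thus $F$ is empty, a contradiction.

Conversely, the following are hidden fronts.

* Duration $\tau=l_3+l_4-\theta$. Take $F=\{e_4\}$, $h^4=h^4_4=0$ and $h^3=h^3_4=l_4-\theta$. Condition (F3) reads $c^4=2c^4_4$ and $3c^3=2c^3_4$.
* Duration $\tau=l_1+l_2-\theta$, when $l_2>l_3$. Take $F=\{e_2,e_4\}$ and
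$$h^4=h^4_4=h^3_4=h^3_2=0,\qquad h^3=l_2-l_3-\theta,\qquad h^2=h^2_2=l_2-\theta.$$
Condition (F3) reads $c^4=2c^4_4$, $c^3_2=-c^3_4$ and $c^2=2c^2_2=-c^3$.
* Duration $\tau=l_1+l_2-\theta$, when $l_2=l_3$. Take $F=\{e_2,e_3\}$, $h^3_2=h^3_3=0$ and $h^2=h^2_2=h^2_3=l_2-\theta$. Condition (F3) reads $c^3_2=-c^3_3$ and $c^2=2c^2_2=c^2_3$.

Thus $\tau_*=T_*$ for both graphs. If $l_2<l_3$, interchange the roles of $e_2$ and $e_3$. The only change is the position of the factor $2$ in the amplitude equations at the controlled junction. $\Box$

**Remark 2.** Controllability can fail at $T=2T_*$. Take the ring with all $l_j=1$ and $q=0$, so that $T_*=2$. Measure $x$ from $v_2$ on $e_1,e_2,e_3$ and from $v_3$ on $e_4$. With $H$ the Heaviside function, put for $0<t<2$
$$\phi_1=-H(t-1-x),\qquad \phi_2=\tfrac12\big[H(t-1+x)-H(t-1-x)\big],$$
$$\phi_3=H(t-1+x),\qquad\phi_4=-\tfrac32\big[H(t-x)-H(t-2+x)\big].$$
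The odd extension in $t$ is a nonzero weak wave whose observation vanishes on $(-2,2)$. By (3.3), controls in $H^1_0\times L^2$ do not reach a dense set in time $4$. So the case $T=2T_*$, included in Theorem 1 of the arXiv version of [4], must be omitted for these lengths.

### 3.6 Proof of Theorem 3

For a wave on the ring, let $a(t)=g_{v_1}(t)$ and $b(t)=\partial_t\phi_2(v_2,t)$, where $\phi_2$ is the restriction to $e_2$.

**Step 1. Removing the potential.** We show that $T_{\min}/2$ is the infimum of the admissible $\tau$. One inequality is Lemma 2 a).

For the other, let $\tau_0$ be admissible and $\tau>\tau_0$. The spaces $\ker O^s_q$, $s\ge\tau_0$, are finite-dimensional and decrease with $s$. So they equal a fixed space on some interval $s_1\le s\le s_2$, with $\tau_0<s_1<s_2<\tau$. Since $q$ is independent of $t$, this space is invariant under time translations of size at most $s_2-s_1$, and hence under all translations.

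Its elements thus have zero observation for all time. They vanish by Proposition 1 and Section 3.5. So $O^\tau_q$ is injective, and Lemma 2 b) applies.

**Step 2. The bound $T_{\min}\ge L$.** Take $q=1$, and suppose that $\tau<L/2$ is admissible. The map $\xi\mapsto(a,b)\in L^2(I)^2$ is then bounded below on a subspace of finite codimension.

Choose $\tau'>\tau$ and $\gamma>1$ with $2\gamma\tau'<L$, and $\chi\in C_0^\infty(-\tau',\tau')$ equal to $1$ on $I$. By Dirichlet–Neumann bracketing, the waves with eigenfrequencies at most $R$ form a space of dimension $2LR/\pi+O(1)$. For these waves,
$$\|\partial_t^j(a,b)\|_{L^2(-\tau',\tau')}\le CR^j\|\xi\|,$$
with $C$ independent of $j$ and $R$.

Require the Fourier coefficients of $\chi\cdot(a,b)$ on $(-\tau',\tau')$ to vanish at all frequencies of modulus at most $\gamma R$. This imposes $4\gamma\tau'R/\pi+O(1)$ real conditions. For large $R$, these conditions are met by some such wave whose data form a unit vector in the subspace above.

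Parseval's identity and Leibniz's rule give $\limsup_{R\to\infty}\|\chi\cdot(a,b)\|\le C\gamma^{-j}$ for every $j$. This contradicts the lower bound.

**Step 3. Convolution equations.** From now on $q=0$, and products denote convolutions in time. Put
$$C_j=\tfrac12(\delta_{-l_j}+\delta_{l_j}),\qquad S_j=\tfrac12(\delta_{-l_j}-\delta_{l_j}).$$
Multiple indices denote sums of lengths, so that $C_{13}$ corresponds to $l_1+l_3$. These measures obey the addition formulas for $\cosh$ and $\sinh$. Crossing $e_j$ takes $(\phi_t,\phi_x)$ to $(C_j\phi_t+S_j\phi_x,\ S_j\phi_t+C_j\phi_x)$.

At $v_2$, the pairs $(\phi_t,\phi_x)$ on $e_2$ and $e_3$ are $(b,-C_1a)$ and $(-S_1a-b,-C_1a)$. At $v_3$ they become
$$(C_2b-C_1S_2a,\ S_2b-C_1C_2a),\qquad(-C_3b-S_{13}a,\ -S_3b-C_{13}a).$$
The pair on $e_4$ at $v_3$ is therefore $\big((S_{13}+C_1S_2)a+(C_3-C_2)b,\ C_{13}a+S_3b\big)$. Equality of the derivatives on $e_2,e_3$ at $v_3$ and the condition at $v_4$ read
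$$Da=Pb,\qquad Na=Qb, \tag{3.6}$$
where
$$D=C_1C_2-C_{13},\quad P=S_2+S_3,\quad N=S_{134}+C_1S_2C_4,\quad Q=C_2C_4-C_{34}.$$
The addition formulas give
$$X:=NP-QD=S_2S_{134}+C_1S_2S_3C_4+C_2C_4C_{13}+C_1C_2C_{34}-2C_1C_4.$$

Say that a finite sum $M$ of point masses has *exact type* $m$ if it is supported in $[-m,m]$ and has nonzero masses at both $\pm m$. It then has locally finite inverses $M_\pm^{-1}$ supported in $\pm[m,\infty)$. Solving for the extreme terms also gives a continuation principle:

(C) The $L^2$ norm of $y$ on $(t_1,t_2)$ is bounded in terms of its norm on a subinterval of length at least $2m$ and the norm of $My$ on $(t_1+m,t_2-m)$.

Here $D$ has exact type $l_1+l_2$, with extreme masses $1/4$ if $l_2>l_3$ and $-1/4$ if $l_2=l_3$. The measure $X$ has exact type $L$, with extreme masses $9/16$. Put
$$\Gamma=D_+^{-1}-D_-^{-1},\qquad K=N\Gamma.$$

Since $N$ is odd and $D$ is even, $K$ is the sum of $ND_+^{-1}$ and its reflection. In the Laplace transform of $ND_+^{-1}$, divide the numerator and denominator by $\cosh sl_1$ and use $\tanh sl_1=1+O(e^{-2sl_1})$. The result is $k(s)+O(e^{-s(\lambda+l_1)})$. Consequently
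$$K(\{t\})=k_t+k_{-t}\qquad\text{for }|t|\le\lambda. \tag{3.7}$$

**Step 4. Reduction to one function.** Let $\tau>l_3+l_4$. We say that a function is observed on an interval if its $L^2$ norm there is bounded by $C\|O^\tau_0\xi\|$. Put
$$w=D_+^{-1}(b1_{t>0})+D_-^{-1}(b1_{t<0}),\qquad\tilde a=a-Pw.$$
Then $Dw=b$ and $D\tilde a=0$. The function $w$ is observed for $|t|<\tau+l_1+l_2$, and $Pw$ for $|t|<\tau+l_1$. Define
$$y=D(\tilde a1_{t>0})=-D(\tilde a1_{t<0}). \tag{3.8}$$
This function has compact support and $\tilde a=\Gamma y$. By (3.6),
$$a=\Gamma y+Pw,\qquad b=Dw,\qquad Xw=-Ky. \tag{3.9}$$

*If $y$ is observed, then $\tau$ is admissible.* Indeed, $\tau+l_1+l_2>L$, so (C) and (3.9) show that $w$ is observed on every bounded interval. The same then holds for $a$ and $b$. Proposition 1, used on a long interval, now bounds $\xi$.

**Step 5. The bound $T_{\min}\le2L-l_1$.** Let $\ell=l_2+l_3+l_4$ and $2\tau=l_1+2\ell$. Write (3.6) as
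$$(C_2-C_3)\,C_1a-S_3\,S_1a=Pb,\qquad(S_{34}+S_2C_4)\,C_1a+C_{34}\,S_1a=Qb.$$
The determinant of this system for $C_1a,S_1a$ is $Z=C_2C_{34}+S_2S_3C_4-C_4$, which has exact type $\ell$. By Cramer's rule,
$$ZC_1a=(S_2C_{34}+C_2S_3C_4)b,\qquad ZS_1a=-X_0b,$$
where $X_0$ is $X$ with $l_1=0$. Both measures on the right are supported in $[-\ell,\ell]$. Hence $Z$ applied to $a(\cdot\pm l_1)=(C_1\pm S_1)a$ is observed for $|t|<\tau-\ell$.

Each function $a(\cdot\pm l_1)$ is observed on a subinterval of $I$ of length $2\tau-l_1=2\ell$. By (C), it is observed on all of $I$. So $a$ and $\tilde a$ are observed for $|t|<\tau+l_1$. Since $\tau>l_2$, the two formulas in (3.8) show that $y$ is observed for $t<0$ and for $t>0$, respectively.

Thus $\tau$ is admissible. Together with Theorem 1 and Step 2, this proves a).

**Step 6. Proof of b).** If $\tau<l_3+l_4$, all data supported close enough to $v_4$ lie in $\ker O^\tau_0$, so $\tau$ is not admissible. This settles the case $\lambda\le0$.

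Now let $\lambda>0$ and $l_3+l_4<\tau<l_1+l_2$. Put
$$\alpha=l_1+l_2-\tau,\qquad\beta=\tau-l_3-l_4,\qquad\alpha+\beta=\lambda.$$

*If $\beta<d$, then $\tau$ is not admissible.* Take any smooth $y$ supported in $|t|<\min\{\alpha,d-\beta\}$. By (3.7), $Ky$ vanishes on $(-\beta,\beta)$. The function
$$w=-X_+^{-1}(1_{t>0}Ky)-X_-^{-1}(1_{t<0}Ky)$$
is therefore smooth and vanishes for $|t|<\beta+L=\tau+l_1+l_2$. Define $a,b$ by (3.9). They satisfy (3.6) and vanish on $I$.

If $a$ and $b$ vanish identically, then $w=0$ by (C), and so $\Gamma y=0$. The two terms of $\Gamma y$ have disjoint supports, so $y=0$.

The formulas of Step 3 assign to $a,b$ smooth pairs $(\psi,\psi^*)$ on the edges, with $\psi_t=\psi^*_x$ and $\psi^*_t=\psi_x$. Their first components form a wave with observation $(a',b)$. Since $a$ vanishes on $I$, this wave is nonzero whenever $y\neq0$. Thus $\ker O^\tau_0$ is infinite-dimensional.

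In particular, $T_{\min}=2T_*$ if $\lambda\le d$.

*If the map $y\mapsto Ky$ from $L^2(-\alpha,\alpha)$ to $L^2(-\beta,\beta)$ is bounded below, then $\tau$ is admissible.* Indeed, in Step 4 the function $\tilde a$ is observed on $I$. By (3.8), $y$ is observed outside $(-\alpha,\alpha)$. Also $Ky=-Xw$ is observed on $(-\beta,\beta)$. So $y$ is observed.

Suppose $\lambda>d$. Then $K$ has an isolated nonzero mass at $d$. For small $\alpha$, the interval $(d-\alpha,d+\alpha)$ lies in $(-\beta,\beta)$, and on it $Ky$ is a fixed nonzero multiple of $y(t-d)$. So the map is bounded below, and $T_{\min}<2T_*$.

Finally, suppose $d<\beta<\lambda\le2d$, so that $\alpha<d$. Let $K'$ be the restriction of $K$ to $[d,\infty)$. For $y$ supported in $(-\alpha,\alpha)$ we have $K'y=1_{t>0}Ky$. The measure $K'$ has an inverse supported in $[-d,\infty)$. Hence $Ky$ on $(0,\beta)$ bounds $y$ on $(-\alpha,0)$. By symmetry, $Ky$ on $(-\beta,0)$ bounds $y$ on $(0,\alpha)$. So the threshold is $\beta=d$, which proves b).

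**Step 7. Proof of c).** With $z_1=e^{-s(l_2-l_3)}$ and $z_2=-e^{-2sl_2}$,
$$k(s)=\frac{e^{sl_4}(1+4z_1+z_2)+e^{-sl_4}(1+z_2)}{2(1-2z_1-z_2)}.$$
Every monomial $e^{\pm sl_4}z_1^mz_2^n$ has a positive coefficient in this expansion. By rational independence, the exponents $t=m(l_2-l_3)+2nl_2\mp l_4$ are all distinct. Two of them are opposite only when $m=n=0$, and then both coefficients equal $1/2$. So no cancellation occurs in $k_t+k_{-t}$, and the formula for $d$ follows. $\Box$
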